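# The Exact Size of Successor Features for Transfer Across Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor features evaluate a policy on a $d$-parameter family of rewards from $d$ numbers per state-action pair, learned in one environment. Robust successor features aim to do the same when the transition kernel is also linear in $m$ parameters, but they are exact only for the first transition. We determine what such transfer costs. For discount $\gamma$, horizon $H=1/(1-\gamma)$ and accuracy $\varepsilon$, three worst-case quantities are all $\Theta_m\big((\sqrt H\log(H/\varepsilon))^m\big)$: the dimension needed for evaluation, the dimension needed for Generalized Policy Improvement, and the number of training environments. As $\varepsilon\to0$, each is asymptotic to
$$\frac1{m!}\left(\frac{\log(1/\varepsilon)}{\operatorname{arcosh}(1/\gamma)}\right)^m,$$
for every convex set of dynamics parameters. These results follow from a characterization of the functions of the dynamics that are value functions. We also show that learning values for all dynamics at once takes $\tilde\Theta_m(H^{2+m/2}/\varepsilon^2)$ episodes, and we find the exact error exponent for extrapolation beyond the training dynamics.

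## 1 Introduction

A reinforcement learning (RL) agent may be deployed with a new reward, new dynamics, or both. For rewards, *successor features* (SFs) give an exact method of evaluation (Dayan, 1993; Barreto et al., 2017). The value of a policy is linear in the reward weights, so one inner product evaluates it on a new task. *Generalized Policy Improvement* (GPI) then turns these evaluations into a policy at least as good as every policy in a library.

For dynamics, Nikulski et al. (2026) introduced *robust successor features*. They assume that the kernel is linear in weights $p$, and predict values by a bilinear form $p^\top\tau(s,a)w$. Values are not linear in $p$, however. Their GPI bound therefore contains a term of order $H^3$ times the largest dynamics mismatch in the library, even when $\tau$ is learned exactly.

This leaves a basic question open. Is there a representation $f(p)^\top\tau(s,a)w$, of size independent of the number of states, that is accurate for all dynamics? If so, how large must it be, and in how many environments must it be trained? A covering argument with the simulation lemma (Kearns and Singh, 2002) gives size $O_m((H^2/\varepsilon)^m)$. We know of no earlier lower bound.

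We answer these questions, including the leading constant. Our contributions are:

- A **characterization of value functions across dynamics** (Thm. 1). With $\lambda=\operatorname{arcosh}(1/\gamma)$, every value function is within $e^{-\lambda n}$ of a polynomial of degree $n$ in $p$. Conversely, every such polynomial of size $e^{-\lambda n}$ is a value function. Both statements hold up to polynomial factors.
- The **exact size of robust SFs** (Thm. 2), for evaluation, for GPI, and in training environments. The optimum is attained by interpolating ordinary SFs between environments that can be chosen without knowing the MDP.
- The **statistical cost of transfer**: the minimax number of episodes up to logarithms (Thm. 3), and the exact extrapolation exponent, which is $e^{-\Theta(\sqrt H)}$ (Thm. 4).

**Structure.** Section 2 defines the model and the costs. Section 3 gives the characterization and the size bounds, Section 4 treats learning, and Section 5 discusses scope. Proofs are in Appendix A and related work is in Appendix B.

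**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|g\|_K=\sup_K|g|$. The real polynomials of degree at most $n$ in $m$ variables form the space $\mathrm{Pol}_n$, of dimension $M_n=\binom{n+m}{m}$. Constants with subscript $m$ depend only on $m$. We abbreviate plurisubharmonic to psh.

## 2 Preliminaries

### 2.1 Linear Families of MDPs

Fix a convex body $K\subset\mathbb R^m$ (compact, convex, with nonempty interior) and $\gamma\in[1/2,1)$. A *family on $K$* consists of:

- finite state and action spaces;
- reward features $\phi(s,a,s')\in\mathbb R^d$ of norm at most one;
- functions $P_p(s'|s,a)$, affine in $p$, that form a transition kernel for every $p\in K$.

The task $(w,p)$, with $|w|\le1$, has reward $\phi^\top w$ and kernel $P_p$. This covers the model $P_p=\varphi^\top p$ of Nikulski et al. (2026), with $K$ the set of admissible weights inside its affine hull. For the full simplex in $\mathbb R^k$ we have $m=k-1$.

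Let $\mathcal V$ be the set of all functions $p\mapsto Q^\pi_{w,p}(s,a)$ on $K$, over all families, policies, weights $w$ and pairs $(s,a)$. The policy stays fixed as $p$ varies. Throughout,
$$H=\frac1{1-\gamma},\qquad\lambda=\operatorname{arcosh}\frac1\gamma,$$
so that $\lambda\sim\sqrt{2/H}$ as $H\to\infty$.

### 2.2 Successor Features and GPI

The SFs of $\pi$ in environment $q$ are
$$\psi^\pi_q(s,a)=\mathbb E^\pi_q\Big[\sum_{t\ge0}\gamma^t\phi(S_t,A_t,S_{t+1})\,\Big|\,S_0=s,A_0=a\Big],$$
and $Q^\pi_{w,q}=(\psi^\pi_q)^\top w$.

Let $\Pi$ be a finite library of stationary policies. A *representation of dimension $D$* is a map $f:K\to\mathbb R^D$ together with matrices $\tau^\pi(s,a)\in\mathbb R^{D\times d}$. Its predictions and GPI policies are
$$\tilde Q^\pi_{w,p}(s,a)=f(p)^\top\tau^\pi(s,a)\,w,\qquad\pi'(s)\in\arg\max_a\max_{\pi\in\Pi}\tilde Q^\pi_{w,p}(s,a).$$
The map $f$ is arbitrary and may be tailored to the family and the library. Robust SFs use $f(p)=p$.

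### 2.3 The Costs of Transfer

A *black-box learner* is given $\pi$, $w$ and $(s,a)$. It runs episodes from $s$ with any actions, in environments whose parameters it knows. It observes states and rewards, but not the transition features $\varphi$. Its total number of steps is bounded by some function of $(K,\gamma,\varepsilon)$. It is *$\varepsilon$-accurate* if, on every family, with probability at least $2/3$, it outputs a function within $\varepsilon$ of $p\mapsto Q^\pi_{w,p}(s,a)$ on all of $K$.

**Definition 1.** Each of the following is the least positive integer that suffices for every family on $K$ and every library.

- $D_{\rm val}(\varepsilon)$ is the dimension needed for $|Q-\tilde Q|\le\varepsilon$ at all $\pi,s,a,w,p$.
- $D_{\rm gpi}(\varepsilon)$ is the dimension needed for every GPI policy to satisfy $V^{\pi'}_{w,p}(s)\ge\max_{a,\pi}Q^\pi_{w,p}(s,a)-\varepsilon$ at all $s,w,p$.
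- $N_{\rm env}(\varepsilon)$ is the number of training environments, fixed in advance, needed by an $\varepsilon$-accurate black-box learner.

## 3 Optimal Robust Successor Features

### 3.1 Value Functions Across Dynamics

The dependence of values on $p$ is governed by how much one transition can amplify a function when $p$ is made complex.

**Definition 2.** A *split* is a finite list $(e_i)$ of real affine functions that are nonnegative on $K$ and sum to one. For $z\in\mathbb C^m$, let
$$\nu(z)=\sup_{\text{splits}}\sum_i|e_i(z)|,\qquad G=\operatorname{arcosh}\nu,\qquad\Omega=\{\gamma\nu<1\}=\{G<\lambda\}.$$

Each row of $P_p$ is a split, so every value function extends holomorphically to $\Omega$. Our first theorem shows that this is essentially the only constraint on $\mathcal V$.

**Theorem 1.** There is an absolute constant $C$ such that the following hold for all $K$ and $\gamma$.

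(a) If $Q\in\mathcal V$ and $n\ge2$, then some $g\in\mathrm{Pol}_n$ satisfies $\|Q-g\|_K\le(2mnH)^{Cm}e^{-\lambda n}$.

(b) If $n\ge1$, $g\in\mathrm{Pol}_n$ and $\|g\|_K\le(4nH)^{-m}e^{-\lambda n}$, then $g\in\mathcal V$.

Part (b) is the main step, since it must build valid transition probabilities from an arbitrary polynomial without losing anything in the exponent. We use the Cauchy–Leray formula to write $g$ as an average of powers of affine functions. Each power is the expected product of complex numbers attached to independent draws from one split, and a Markov chain can compute that product.

### 3.2 The Size of the Representation

**Theorem 2.** Let $0<\varepsilon\le1$ and $L=\log(2H/\varepsilon)$. Let $X$ be any of $D_{\rm val}(\varepsilon)$, $D_{\rm gpi}(\varepsilon)$ and $N_{\rm env}(\varepsilon)$.

(a) For an absolute constant $C_0$ and $R=C_0m\log(2mHL)$,
$$\binom{n_-+m}{m}\le X\le\binom{n_++m}{m},\qquad n_-=\max\Big\{0,\Big\lfloor\frac{L-R}\lambda\Big\rfloor\Big\},\quad n_+=\Big\lceil\frac{L+R}\lambda\Big\rceil.$$
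In particular, $X\sim\frac1{m!}\big(\log(1/\varepsilon)/\lambda\big)^m$ as $\varepsilon\to0$.

(b) For all $K$, $\gamma$ and $\varepsilon$,
$$c_m(\sqrt H L)^m\le X\le C_m(\sqrt H L)^m.$$

(c) There is a family on $K$ on which every representation of dimension below $c_mH^{m/2}$ has evaluation error at least $cH$, where $c>0$ is absolute.

Values lie in $[-H,H]$. By part (c), at long horizons a representation of fixed dimension misses by a constant fraction of that range, however it is trained. This applies to $f(p)=p$, so the cross-dynamics error of robust SFs cannot be removed by a better choice of $\tau$.

The lower bounds on $X$ also apply to the number of *bits* stored per state, when an arbitrary nonlinear decoder selects the action from those bits and the task (Lem. 6).

The upper bounds are attained by the following construction.

> **Algorithm 1: Interpolated robust SFs**
>
> 1. Set $n=n_+$ and $M=M_n$. Choose $q_1,\dots,q_M\in K$ to maximize the absolute Vandermonde determinant of $\mathrm{Pol}_n$ (Fekete points).
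> 2. Set $f=(\ell_1,\dots,\ell_M)$, the Lagrange polynomials of these points.
> 3. For each $\pi\in\Pi$, let row $i$ of $\tau^\pi(s,a)$ be $\psi^\pi_{q_i}(s,a)^\top$.
> 4. On a new task $(w,p)$, apply GPI to $f(p)^\top\tau^\pi(s,a)w$.

Each row satisfies the ordinary SF Bellman equation in one environment, so existing temporal difference methods apply to it. The points $q_i$ and the map $f$ depend only on $(K,\gamma,\varepsilon)$.

## 4 Learning and Extrapolation

### 4.1 Learning All Dynamics at Once

Monte Carlo evaluation in a single environment takes order $H^2/\varepsilon^2$ episodes. Each dynamics parameter multiplies this by $\sqrt H$, up to logarithms.

**Theorem 3.** Let $\varepsilon\le1$, and let $H$ exceed a constant depending on $m$. Some $\varepsilon$-accurate black-box learner uses at most $C_mH^{2+m/2}\varepsilon^{-2}L^{m+1}$ episodes. Every such learner needs at least $c_mH^{2+m/2}\varepsilon^{-2}$ episodes, even if it adaptively chooses a new environment for each one.

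### 4.2 Leaving the Training Range

Suppose that values are known to within $\delta$ at every point of a nonempty compact set $E\subset K$. Let $\mathrm{err}(\delta)$ be the minimax error, over $Q\in\mathcal V$, of predicting $Q(p)$ from these data. The psh measure of $E$ at $p$ is
$$\omega=\inf\{-u(p):\ u\text{ psh on }\Omega,\ u\le0,\ u\le-1\text{ on }E\}.$$

**Theorem 4.** For every $p\in K$, we have $\mathrm{err}(\delta)=\delta^{\omega+o(1)}$ as $\delta\to0$.

If $E$ is a convex body and $p\notin E$, then $\log(1/\omega)=\Theta(\sqrt H)$ as $H\to\infty$. If moreover $K=[-1,1]$ and $\Delta=\operatorname{dist}(\arccos p,\arccos E)$, then
$$\omega\le\frac1{\cosh(\pi\Delta/(2\lambda))},\qquad\log\frac1\omega=\frac{\pi\Delta}{2\lambda}+O(1).$$

Thus $\omega$ is the fraction of correct digits that survive extrapolation. Nikulski et al. (2026) use a step probability in $[0.65,0.95]\subset[0,1]$. For that range and the target $0.5$, the theorem gives $\omega<0.07$ at $\gamma=0.99$ and $\omega<5\cdot10^{-5}$ at $\gamma=0.999$. These figures describe the worst family with that parameter range, not their particular grid.

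## 5 Discussion

**Model-free.** The lower bounds are worst-case statements over large state spaces. A small MDP can have a smaller representation. Those on environments and episodes do not apply to a learner that reads $\varphi$, or to one whose budget grows with the number of states. The dimension bounds hold however the representation is computed.

**Control.** Like ordinary SFs, our representation evaluates and improves a library. How close the result is to optimal still depends on which policies the library contains.

**Time resolution.** The exponent $e^{-\Theta(\sqrt H)}$ is caused by summing rewards over time. Suppose instead that each time step's expected reward is known to within $\delta$ on a convex body $E$. Lem. 2(b), applied to $E$, bounds the error in the $t$-th reward by $2\min(1,\delta e^{tG_E(p)})$. This gives every exponent below $\min\{1,\log(1/\gamma)/G_E(p)\}$, which is of order $1/H$.

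## Appendix A: Theoretical Results

We first describe values by trees and study $G$ (Lems. 1 and 2). Approximation (Lem. 3) and realization (Prop. 1) then give Thm. 1. Lems. 4–6 turn trees into lower bounds, after which we prove Thms. 2–4.

**Remark 1 (Notation).** The definitions are invariant under affine changes of $p$. By John's theorem, we may assume $\{|p|\le1\}\subset K\subset\{|p|\le m\}$. We use the elementary bounds
$$H^{-1/2}\le\tanh\lambda\le\lambda,\qquad e^\lambda<4,\qquad e^{-2/H}\le\gamma\le e^{-1/H}.$$

We rely on five classical results.

- **(H)** (Hörmander, 1990, Thm. 4.4.2.) If $U$ is psh on $\mathbb C^m$ and $\beta$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\beta|^2e^{-U}<\infty$, then $\bar\partial v=\beta$ has a solution with $\int|v|^2e^{-U}(1+|z|^2)^{-2}\le\int|\beta|^2e^{-U}$.
- **(CL)** (Cauchy–Leray; Range, 1986, Ch. IV; Lanzani and Stein, 2013.) Let $\{r<0\}\subset\mathbb C^{m+1}$ be bounded, smooth and strongly convex, with defining function $r$. Put $\xi_\zeta(Z)=\sum_j\frac{\partial r}{\partial\zeta_j}(\zeta)Z_j$. There is a positive measure $\mu$ on the boundary, the Leray–Levi measure, such that $F(Z)=\int F(\zeta)\,\xi_\zeta(\zeta-Z)^{-m-1}d\mu(\zeta)$ for all polynomials $F$ and interior points $Z$.
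- **(OT)** (Ohsawa and Takegoshi, 1987.) Let $U$ be psh on a bounded convex domain, with $U(p)>-\infty$. There is a holomorphic $h$ with $h(p)=e^{U(p)}$ and with $\int|h|^2e^{-2U}$ bounded by a constant depending only on the domain.
- **(BS)** (Bernstein–Szegő.) A real trigonometric polynomial $g$ with frequencies at most $\sigma$ satisfies $(g')^2+\sigma^2g^2\le\sigma^2\|g\|_{\mathbb R}^2$.
- **(KW)** (Kiefer and Wolfowitz, 1960.) For some probability measure $\mu$ on $K$, the reproducing kernel of $\mathrm{Pol}_n$ in $L^2(\mu)$ satisfies $k(p,p)\le M_n$ on $K$.

**Definition 3 (Trees).** Let $\mathcal T_0$ be the constants in $[-1,1]$. Let $\mathcal T_{t+1}$ consist of the sums $\sum_ie_if_i$, where $(e_i)$ is a split and $f_i\in\mathcal T_t$. A *tree value* is a function $H\gamma^tf$ with $t\ge1$ and $f\in\mathcal T_t$.

Each $\mathcal T_t$ is symmetric. It is also convex, since two splits combine into the split $(\theta e_i,(1-\theta)e'_j)$. By induction, $\mathcal T_t\subset\mathrm{Pol}_t$ and
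$$|f(z)|\le\nu(z)^t\qquad(f\in\mathcal T_t,\ z\in\mathbb C^m).\tag{1}$$

**Lemma 1.** Every $Q\in\mathcal V$ equals $\sum_{t\ge0}\gamma^tf_{t+1}$ with $f_t\in\mathcal T_t$. Conversely, for every tree value $g$ there is a family with $d=1$, actions $\pm$, and a state $x$ such that $Q^\pi_{1,p}(x,\pm)=\pm g(p)$ for all $\pi$. Convex combinations of tree values belong to $\mathcal V$.

*Proof.* Let $f_t$ be the expected $t$-th reward. Given any history, the joint law of the next state and action is a split, so $f_t\in\mathcal T_t$.

For the converse, write $g=H\gamma^tf$ and unfold $f$ into a tree of depth $t$. Use its nodes as states and its splits as transitions. Replace each transition into a leaf labelled $c$ by transitions into two absorbing states, in proportions $(1\pm c)/2$. These states pay $\pm1$ at every subsequent step, and all other rewards are zero. The root has value $H\gamma^tf$.

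At $x$, let the two actions act as the roots of the trees for $f$ and $-f$. Actions have no effect elsewhere. Mixing the root transitions of several trees gives convex combinations. $\square$

We extend each affine function $e(p)=c+b^\top p$ to the linear form $e(u,z)=cu+b^\top z$ on $\mathbb C^{m+1}$. We extend $\nu$ accordingly, so that $\nu(z)=\nu(1,z)$. Nonnegativity on $K$ forces $|b|\le c$. Together with the splits $(1)$ and $((1\pm p_j/m)/2)$, this gives
$$\max\{|u|,\ \max_j|z_j|/m\}\le\nu(u,z)\le|u|+|z|.\tag{2}$$
So $\nu$ is a complex norm, and $z\mapsto\nu(z)$ is 1-Lipschitz and equals one on $K$. The set $\Omega$ is convex and lies in $\{|z|\le2m^{3/2}\}$.

**Lemma 2.** (a) $G$ is psh. (b) Every $g\in\mathrm{Pol}_n$ satisfies $|g(z)|\le e^{nG(z)}\|g\|_K$.

*Proof.* (a) A continuous supremum of psh functions is psh, so it suffices to treat one split. On a complex line with coordinate $\zeta$, let $b_i=\partial_\zeta e_i$ and $s=\sum_i|e_i|$, omitting the $e_i$ that vanish identically. Since $\sum_ib_i=0$, away from the zeros of the $e_i$ we have
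$$s_\zeta=\frac12\sum_ib_i\Big(\frac{\bar e_i}{|e_i|}-\frac1s\Big),\qquad s_{\zeta\bar\zeta}=\frac14\sum_i\frac{|b_i|^2}{|e_i|}.$$
Cauchy–Schwarz and $\sum_ie_i=1$ give
$$|s_\zeta|^2\le s_{\zeta\bar\zeta}\sum_i|e_i|\,\Big|\frac{\bar e_i}{|e_i|}-\frac1s\Big|^2=s_{\zeta\bar\zeta}\Big(s-\frac1s\Big).$$
Where $s>1$, this says $(\operatorname{arcosh}s)_{\zeta\bar\zeta}\ge0$. Where $s=1$, the function is at its minimum and the sub-mean inequality is automatic. The finitely many zeros are removable by continuity.

(b) Let $Z=(1,z)$, and let $\mathcal A_+$ be the cone of affine functions that are nonnegative on $K$. For $e\in\mathcal A_+$ define
$$h(e)=\sup\Big\{\sum_i|e_i(Z)|:\ e=\sum_ie_i,\ e_i\in\mathcal A_+\Big\}.$$
This function is finite, positively homogeneous and superadditive, hence concave. It has a supergradient $e\mapsto e(X)$, with $X\in\mathbb R^{m+1}$, at the interior point $1$. Homogeneity gives $X_0=h(1)=\nu(z)$, and $e(X)\ge h(e)\ge|e(Z)|$ on $\mathcal A_+$. By duality, $X-\operatorname{Re}(\bar\zeta Z)$ lies in the cone generated by $\{1\}\times K$ whenever $|\zeta|=1$.

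Let $F$ be the degree-$n$ homogenization of $g$, and put $W(\zeta)=F(Z-2\zeta X+\zeta^2\bar Z)$. On the unit circle the argument of $F$ equals $-2\zeta(X-\operatorname{Re}(\bar\zeta Z))$. Hence, with $G=G(z)$,
$$|W(\zeta)|\le(2\cosh G-2\operatorname{Re}\zeta)^n\|g\|_K=e^{nG}\,|1-e^{-G}\zeta|^{2n}\|g\|_K.$$
The function $\log|1-e^{-G}\zeta|$ has mean zero on the circle. The sub-mean inequality for $\log|W|$ and the identity $W(0)=g(z)$ finish the proof. $\square$

**Lemma 3.** Let $F$ be holomorphic near $\bar\Omega$ and let $n\ge2$. Some $g\in\mathrm{Pol}_n$ satisfies
$$\|\operatorname{Re}F-g\|_K\le(2mnH)^{C_1m}e^{-\lambda n}\|F\|_\Omega,$$
where $C_1$ is absolute.

*Proof.* Assume $\|F\|_\Omega=1$ and put $b=\lambda(1-1/n)$. Then $\cosh\lambda-\cosh b\ge\lambda^2/(2n)\ge1/(2nH)$. So there is a $2nH$-Lipschitz cutoff $\chi$, a function of $\nu(z)$, equal to one on $\{G\le b\}$ and zero outside $\Omega$. Apply (H) with $\beta=\bar\partial(\chi F)=F\bar\partial\chi$ and $U=2nG$:
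$$\int|v|^2e^{-2nG}(1+|z|^2)^{-2}\le(2nH)^2\operatorname{vol}(\Omega)\,e^{-2nb}.\tag{3}$$

The function $P=\chi F-v$ is entire. Since $e^G\le2(1+|z|)$, we have $\int|P|^2(1+|z|)^{-2n-4}<\infty$. Monomials are orthogonal on spheres, so $P$ is a polynomial of degree less than $n+2-m$, and hence at most $n$.

Fix $p\in K$ and consider the ball around $p$ of radius $\rho=1/(8n^2H)$. On it, $G\le\sqrt{2\rho}=1/(2n\sqrt H)\le b$. So on this ball $v=F-P$ is holomorphic and $e^{2nG}\le e$. The sub-mean inequality and (3) give
$$|F(p)-P(p)|\le\sqrt e\,\big(1+(m+1)^2\big)\,2nH\,(2m^{3/2}/\rho)^m\,e^{-nb}.$$
Since $e^{-nb}\le4e^{-\lambda n}$, we may take $g=\operatorname{Re}P$ on $\mathbb R^m$. $\square$

The next result is a converse to (1).

**Proposition 1 (Realization).** If $t\ge1$, $g\in\mathrm{Pol}_t$ and $|g|\le\nu^t$ on $\mathbb C^m$, then $g/(2M_t)\in\mathcal T_t$.

*Proof.* The degree-$t$ homogenization $F$ of $g$ satisfies $|F|\le\nu^t$ on $\mathbb C^{m+1}$. Complex norms with smooth, strongly convex unit balls are dense among complex norms. Choose such a norm $\nu'$ with $2^{-1/t}\nu\le\nu'\le\theta\nu$ for some $\theta<1$. Then $|F|\le2$ on its unit sphere.

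Apply (CL) with $r=(\nu')^2-1$. On the sphere, $\operatorname{Re}\xi_\zeta$ is the differential of $\nu'$. Therefore $|\xi_\zeta|\le\nu'\le\theta\nu$ and $\xi_\zeta(\zeta)=1$. Applying the formula to the constant $1$ at $Z=0$ shows that $\mu$ is a probability measure. Expanding $(1-\xi_\zeta(Z))^{-m-1}$ and comparing terms of degree $t$ gives
$$F(Z)=M_t\int F(\zeta)\,\xi_\zeta(Z)^t\,d\mu(\zeta).\tag{4}$$

Consider the linear forms $\sum_i\alpha_ie_i$, where $(e_i)$ is a split and the $\alpha_i$ are complex numbers with $|\alpha_i|\le1$. They form a convex set with support function $\nu$. Its closure is the dual unit ball of $\nu$, so it contains the interior of that ball. In particular, each $\xi_\zeta$ has this form.

Draw $i_1,\dots,i_t$ independently from the corresponding split, and output
$$\operatorname{Re}\big(\tfrac12F(\zeta)\,\alpha_{i_1}\cdots\alpha_{i_t}\big)\in[-1,1].$$
The expected output is $\operatorname{Re}\big(\tfrac12F(\zeta)\xi_\zeta(1,p)^t\big)$, which therefore belongs to $\mathcal T_t$. By (4), $g/(2M_t)$ is the $\mu$-average of these functions. A convex set in a finite-dimensional space contains the mean of every bounded random vector with values in it, so $g/(2M_t)\in\mathcal T_t$. $\square$

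### Proof of Theorem 1

(a) With the $f_t$ of Lem. 1, let $F=\sum_{t<T}\gamma^tf_{t+1}$. By (1),
$$\|F\|_\Omega\le2T,\qquad\|Q-F\|_K\le H\gamma^T.\tag{5}$$
Take $T=\lceil2nH\rceil$, so that $\gamma^T\le e^{-\lambda n}$, and apply Lem. 3.

(b) We show that $g$ is a tree value. Let $g_0\in\mathrm{Pol}_n$ have $\|g_0\|_K\le1$. Put $t_0=n/\tanh\lambda$ and $t=\lceil t_0\rceil\ge n$. The concave function $y\mapsto ny-t_0\log\cosh y$ is maximal at $y=\lambda$. By Lem. 2(b),
$$\frac{|g_0(z)|}{\nu(z)^t}\le\frac{e^{nG(z)}}{(\cosh G(z))^{t_0}}\le e^{\lambda n}\gamma^{t_0}.$$
By Prop. 1, the function $H\gamma^{t-t_0}e^{-\lambda n}g_0/(2M_t)$ is a tree value. Finally, $H\gamma^{t-t_0}\ge H\gamma\ge1$ and $2M_t\le2(n\sqrt H+2)^m\le(4nH)^m$. $\square$

At moderate accuracy the factor $H^{-m}$ in Thm. 1(b) matters. A second construction avoids it, at the price of a worse constant in the exponent.

**Lemma 4.** Let $\kappa=\pi m^{5/2}$, and let $n\ge1$ and $t\ge\kappa n$ be integers. There are $n^m$ points $p_i\in K$ and functions $h_i$ such that, whenever $\|c\|_\infty\le1$, the function $h_c=\sum_ic_ih_i$ satisfies
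$$e^{-2\kappa^2n^2/t}\,h_c\in\mathcal T_{4t},\qquad\|h_c\|_K\le\tfrac32,\qquad|h_c(p_i)-c_i|\le\tfrac12.$$

*Proof.* Consider the $n$ translates of the Fejér kernel $\big(\sin(nx/2)/(n\sin(x/2))\big)^2$ by multiples of $2\pi/n$. They are nonnegative, have degree below $n$, and sum to one. Each equals one at its own centre and zero at the others.

Take products over coordinates, with $x=\pi\sqrt m\,p_j$. This gives $n^m$ centres $p_i\in[-m^{-1/2},m^{-1/2}]^m\subset K$ and trigonometric polynomials $g_c$, linear in $c$, with $g_c(p_i)=c_i$ and $|g_c|\le1$ on $\mathbb R^m$.

Let the random vector $X$ equal $\pm m^2$ times the $j$-th unit vector with probability $(1\pm p_j/m)/(2m)$. These probabilities form a split, and $\mathbb EX=p$. Take independent copies $X_l$ and an independent $T\sim\mathrm{Poisson}(t)$. With $\partial_X$ the directional derivative, define
$$Y=\Big[\prod_{l\le T}(1+\partial_{X_l}/t)\,g_c\Big](0).$$
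Checking on each exponential in $g_c$ gives $\mathbb EY=g_c(p)$. Along any $X_l$ the frequencies are at most $\kappa n$. By (BS), each factor multiplies the supremum norm by at most $(1+\kappa^2n^2/t^2)^{1/2}$, so
$$|Y|\le(1+\kappa^2n^2/t^2)^{T/2}\le2^{T/2}.$$

Put $h_c(p)=\mathbb E[Y\mathbf 1_{T\le4t}]$. This uses $4t$ draws from the split, and its integrand is at most $e^{2\kappa^2n^2/t}$ in absolute value. That proves the first claim. The others follow from $|h_c-g_c|\le4^{-t}\,\mathbb E2^T=(e/4)^t\le1/2$. $\square$

**Lemma 5 (Hidden trees).** Fix a black-box learner, $t\ge1$, and finitely many functions in $\mathcal T_t$. For each such function $f$ there is a random family with root values $\pm H\gamma^tf$ and the following property. Up to total variation distance $1/24$, the learner's transcript can be simulated, by a procedure not depending on $f$, from one random sign of mean $f(q)$ per episode in environment $q$.

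*Proof.* In the family of Lem. 1, replace every state other than the root and the absorbing states by $J$ copies. Each transition selects a uniformly random copy. Name the copies by a uniformly random injection into a fixed large set, whose unused names are unreachable states.

In $N$ episodes, the probability that some copy is visited twice is at most $N^2t/J$. Until that happens, each observed name is uniform among the names not yet seen, whatever the underlying node. The only other observation is the absorbing state reached at time $t$. Its sign has mean $\pm f(q)$, according to the first action. Take $J\ge24N^2t$. $\square$

**Lemma 6.** Let $\varepsilon>0$ and $p_1,\dots,p_M\in K$, and let $c\mapsto g_c$ be linear on $\mathbb R^M$. Suppose that, whenever $\|c\|_\infty=1$, the function $g_c$ is a tree value and $c_ig_c(p_i)>\varepsilon$ for every $i$ with $|c_i|=1$. Then $D_{\rm val}(\varepsilon)$, $D_{\rm gpi}(\varepsilon)$ and $N_{\rm env}(\varepsilon)$ are at least $M$.

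*Proof.* Build one family with a root $x_\sigma$ for each $\sigma\in\{\pm1\}^M$, whose action values are $\pm g_\sigma$. Let the library contain one policy.

Accurate evaluation forces $f(p_i)^\top\tau(x_\sigma,+)$ to have strict sign $\sigma_i$. The GPI guarantee forces the same for $f(p_i)^\top(\tau(x_\sigma,+)-\tau(x_\sigma,-))$, since the wrong action loses more than $2\varepsilon$. In either case, the subspace $\{(f(p_i)^\top v)_i:v\in\mathbb R^D\}$ meets every open orthant of $\mathbb R^M$. It then has no nonzero normal vector, so $D\ge M$.

The $2^M$ roots require different patterns of actions. So any per-state code from which those actions are decoded needs at least $M$ bits.

Now fix fewer than $M$ training environments. Some $g_c$ with $\|c\|_\infty=1$ vanishes at all of them. By Lem. 5, the transcripts for $g_c$ and $-g_c$ are within total variation distance $1/12$. No output is $\varepsilon$-accurate for both, so an accurate learner needs distance at least $1/3$. $\square$

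### Proof of Theorem 2

*Upper bounds.* Let $n=n_+$ and $M=M_n$, and let $\eta$ be the error bound in Thm. 1(a). Since $n\le C_0(2mHL)^3$, a large enough absolute $C_0$ gives $n\ge2$ and $(1+M)(2mnH)^{Cm}\le e^R$. Hence
$$(1+M)\eta\le e^{-L}=\frac{\varepsilon}{2H}.\tag{6}$$
By Cramer's rule, Fekete points have $\|\ell_i\|_K\le1$. Interpolation reproduces $\mathrm{Pol}_n$, so Algorithm 1 has evaluation error at most $(1+M)\eta$. This bounds $D_{\rm val}$.

Estimating each $Q(q_i)$ to within $\varepsilon/(2M)$, by averaging truncated returns, bounds $N_{\rm env}$.

For GPI we follow Barreto et al. (2017). Let $U(s)=\max_{a,\pi}Q^\pi_{w,p}(s,a)$, and let $\mathcal B$ be the Bellman operator of a GPI policy $\pi'$. At each $s$, some library policy $\pi$ has $Q^\pi_{w,p}(s,\pi'(s))\ge U(s)-\varepsilon/H$. Since $V^\pi_{w,p}\le U$, we get $\mathcal BU\ge U-\varepsilon/H$. Iterating gives $V^{\pi'}_{w,p}\ge U-\varepsilon$.

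Finally, $R\le C_mL$ gives the upper bound in (b).

*Lower bound in (a).* We may assume $n=n_-\ge1$. With the Fekete points and Lagrange polynomials of $\mathrm{Pol}_n$, put
$$g_c=A\sum_ic_i\ell_i,\qquad A=\frac{e^{-\lambda n}}{(4nH)^mM_n}.$$
For $\|c\|_\infty\le1$ these are tree values, by the proof of Thm. 1(b). We have $e^{-\lambda n}\ge e^R\varepsilon/(2H)$ and $n\le\sqrt HL$, so $A>\varepsilon$ for large $C_0$. Lem. 6 applies.

*Lower bound in (b).* Put $n=\lfloor\sqrt HL/(128\kappa)\rfloor$ and $t=\lfloor HL/64\rfloor$. If $n=0$, the claim follows from $X\ge1$. Otherwise $\sqrt HL>400$. This forces $L\ge3$, because $H\le e^L/2$, and also $t\ge HL/128\ge\kappa n$.

By Lem. 4, $g_c=Ah_c$ is a tree value, where
$$A=H\gamma^{4t}e^{-2\kappa^2n^2/t}\ge He^{-L/8-L/64}>2\varepsilon.$$
Lem. 6 gives $X\ge n^m$.

*Part (c).* Use Lem. 4 with $t=\lceil H\rceil$ and $n=\lfloor\sqrt H/\kappa\rfloor$. If $n\ge1$, the same amplitude satisfies $A\ge e^{-14}H$, and Lem. 6 applies with accuracy $e^{-15}H$. If $n=0$, we may take $c_m$ small enough that no positive dimension lies below $c_mH^{m/2}$. $\square$

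### Proof of Theorem 3

*Upper bound.* Take $n$, $M$ and $\eta$ as in (6), and $\mu$ and $k$ from (KW). For $l\le N$, draw $q_l\sim\mu$ and observe a return $Y_l$, truncated so that its bias is at most $\eta$. Output
$$\hat Q(p)=\frac1N\sum_lk(p,q_l)Y_l.$$
The kernel reproduces $\mathrm{Pol}_n$, and $\int|k(p,q)|\,d\mu(q)\le\sqrt M$. So the bias is at most $(1+2\sqrt M)\eta\le\varepsilon/2$. Each summand has second moment at most $MH^2$ and magnitude at most $MH$.

Choose $j=O(m\log(2mn))$ with $M_{jn}\le2^j$, and let $\mathcal F$ be the set of Fekete points of $\mathrm{Pol}_{jn}$. Interpolating $g^j$ shows that $\|g\|_K\le2\|g\|_{\mathcal F}$ for all $g\in\mathrm{Pol}_n$. Apply this to $\hat Q-\mathbb E\hat Q$. By Bernstein's inequality and a union bound over $\mathcal F$, it suffices to take $N=O(jMH^2/\varepsilon^2)$. Here $j=O_m(L)$ and $M=O_m((\sqrt HL)^m)$.

*Lower bound.* Use Lem. 4 with $t=\lceil H\rceil$ and $n=\lfloor\sqrt H/\kappa\rfloor$. Put $\theta=5\varepsilon/(H\gamma^{4t})=O(\varepsilon/H)$. For large $H$ we have $\theta\le e^{-2}$, so $f_i=\theta h_i\in\mathcal T_{4t}$. Its tree value is $5\varepsilon h_i$, which exceeds $2\varepsilon$ at $p_i$.

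Let $\mathbb P_i$ and $\mathbb P_0$ be the laws of the simulated transcripts of Lem. 5 for $f_i$ and for the zero function. Accuracy forces their total variation distance to be at least $1/3-1/12=1/4$. By Pinsker's inequality, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge1/8$.

The divergence from a fair sign to a sign of mean $y$, with $|y|\le1/2$, is at most $y^2$. Lem. 4 gives $\sum_i|h_i(q)|\le3/2$ for every $q$. The chain rule over $N$ episodes therefore yields
$$\frac{n^m}8\le\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\mathbb E_0\sum_{l\le N}\sum_if_i(q_l)^2\le\frac94N\theta^2.\qquad\square$$

### Proof of Theorem 4

*Upper bound on the error.* Predict with any $Q'\in\mathcal V$ consistent with the data. Let $F$ be the difference of the truncations (5) of $Q$ and $Q'$, with $T=\lceil H\log(2H/\delta)\rceil$. Then $\|F\|_\Omega\le4T$, $\|F\|_E\le3\delta$ and $\|Q-Q'-F\|_K\le\delta$.

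The function $\log(|F|/(4T))/\log(4T/(3\delta))$ is admissible in the definition of $\omega$. Hence $\mathrm{err}(\delta)\le4T\delta^\omega+\delta$.

*Lower bound on the error.* Fix an admissible $u$ with $u(p)>-\infty$, and $0<\eta<1/2$. Define $U=\max(u-\eta,\ G/\lambda-1)$ on $\Omega$, and $U=G/\lambda-1$ elsewhere. The two formulas agree near $\partial\Omega$, so $U$ is psh on $\mathbb C^m$. Moreover $U\le0$ on $\bar\Omega$, $U=-1$ on $E$, and $U(p)\ge-1$.

Put $j=\log(1/\delta)$ and apply (OT) to $jU$ on $\{G<2\lambda\}$. By upper semicontinuity of $U$ and the sub-mean inequality, the resulting $h$ satisfies
$$h(p)=e^{jU(p)},\qquad\|h\|_\Omega=O(e^{j\eta}),\qquad\|h\|_E=O(e^{-j+j\eta}),$$
with constants independent of $j$.

Let $g_l\in\mathrm{Pol}_l$ be the approximations to $\operatorname{Re}h$ from Lem. 3, for $2\le l\le n=\lceil2j/\lambda\rceil$. By the proof of Thm. 1(b), $g_2$ and each difference $g_l-g_{l-1}$ is a tree value multiplied by at most $j^{O(1)}e^{j\eta}$. Summing and using Lem. 1, we find that $Q=e^{-2j\eta}g_n$ and $-Q$ belong to $\mathcal V$ for large $j$.

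Since $\|g_n-\operatorname{Re}h\|_K=o(e^{-j})$, we have $\|Q\|_E\le\delta$ and $Q(p)\ge\frac12\delta^{-u(p)+3\eta}$. Zero data are consistent with both $Q$ and $-Q$, so $\mathrm{err}(\delta)\ge Q(p)$. Now let $-u(p)\to\omega$ and $\eta\to0$.

*Upper bound on $\omega$.* Choose an affine $\ell:K\to[-1,1]$ with $\ell(p)\notin\ell(E)$. Put $\Delta=\operatorname{dist}(\arccos\ell(p),\arccos\ell(E))$. We use the identity
$$\tfrac12\big(|1+\cos\theta|+|1-\cos\theta|\big)=\cosh(\operatorname{Im}\theta).\tag{7}$$
Applied to the split $(1\pm\ell)/2$, it shows that $\ell(\Omega)$ lies in the image under the cosine of the strip $|\operatorname{Im}\theta|<\lambda$. On this strip, let
$$v(\theta)=\max_{\theta_0:\ \cos\theta_0=\ell(p)}\ -\operatorname{Re}\cosh\frac{\pi(\theta-\theta_0)}{2\lambda}.$$
This function is continuous, subharmonic, negative, even and $2\pi$-periodic. It is therefore a subharmonic function of $\cos\theta$, since the points $\pm1$ are removable.

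Composing with $\ell$ gives a negative psh function on $\Omega$. It equals $-1$ at $p$ and is at most $-\cosh(\pi\Delta/(2\lambda))$ on $E$. Rescaling gives $\omega\le1/\cosh(\pi\Delta/(2\lambda))$.

*Lower bound on $\omega$.* Take the chord of $K$ through $p$ and an interior point of $E$, and parametrize it affinely by $z:[-1,1]\to K$. By (7) and the triangle inequality for $\nu$, we have $z(\cos\theta)\in\Omega$ throughout the strip.

For admissible $u$, the function $u(z(\cos\theta))$ is subharmonic and nonpositive on the strip. It is at most $-1$ on a fixed real interval, at a fixed distance $\Delta'$ from a preimage of $p$. For small $\lambda$, keep the nearest subinterval of length $\lambda$ and rescale by $1/\lambda$. The maximum principle gives $-u(p)\ge h_0(\Delta'/\lambda)$, where $h_0$ is the harmonic measure of the slit $[-1,0]$ in $\{|\operatorname{Im}\theta|<1\}$.

By positivity and Hopf's lemma, $h_0(1+iy)\ge c\cos(\pi y/2)$ for some $c>0$. Comparison with $e^{-\pi x/2}\cos(\pi y/2)$ on the half-strip $x\ge1$ gives $h_0(x)\ge ce^{-\pi x/2}$ there. Thus $\omega\ge ce^{-\pi\Delta'/(2\lambda)}$ for small $\lambda$.

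For $K=[-1,1]$, take $\ell$ and $z$ to be the identity, so that $\Delta'=\Delta$. $\square$

## Appendix B: Related Work

Kernels that are linear in a parameter are known as linear mixture models. Modi et al. (2020) and Ayoub et al. (2020) learn the parameter when the base kernels are available. We study the complementary problem raised by Nikulski et al. (2026), in which the parameter is given and values must be read from a stored representation.

Other approaches to transfer across dynamics use Gaussian process models of SFs (Abdolshah et al., 2021), learned embeddings of the dynamics (Raileanu et al., 2020), or first-order expansions in a context (Chapman et al., 2025). Zheng et al. (2026) give a rank lower bound for exact forward-backward representations under fixed dynamics. To our knowledge, none of these determines the size needed across dynamics.

Several of our tools come from approximation theory. The function $G$ is the Siciak extremal function of $K$. Lem. 2 is a direct proof, in the form we need, of facts due to Baran (1992), Burns et al. (2005) and Ma'u (2019). Lem. 3 is the standard $\bar\partial$ proof of the Bernstein–Walsh–Siciak theorem, with the constants tracked. Widths of holomorphic classes are well studied (Nivoche, 2004; Cohen and DeVore, 2016). Trefethen (2020) describes the loss of digits under analytic continuation along a strip, and our use of (OT) follows Demailly (1992).

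Prop. 1 is related to Bernoulli factories, where analyticity characterizes fast simulation (Nacu and Peres, 2005). It is also related to bounds on the Bernstein coefficients of Chebyshev polynomials (Vinayak et al., 2019), and to the subexponential growth of polarization constants (Dimant et al., 2019). Lem. 4 adapts the Poisson estimator (see Beskos et al., 2006). Hiding structure in a large state space is a familiar device (see Foster et al., 2022), as is optimal design for value estimation (Lattimore et al., 2020).

What is new here is that discounted value functions fill out the holomorphic class on $\Omega$ up to polynomial factors, for every convex parameter set, together with the matching bounds for transfer that follow from this.
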